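# Optimal and Near-Optimal Interactive Inference of Join Queries

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many tuples a user must label before an equijoin between two relations is identified. Bonifati, Ciucanu, and Staworko proved that informative tuples can be recognized in polynomial time, and left open the complexity of choosing among them optimally. Let $N$ be the number of candidate tuples, $a$ the number of attributes, and OPT the worst-case number of interactions of an optimal strategy. We give a randomized polynomial-time strategy that presents only informative tuples and needs $O((\mathrm{OPT}+a\log a)\log N/\log\log N)$ interactions in expectation. Next, we prove that the factor $\log N/\log\log N$ is best possible for such strategies, unless SAT has circuits of subexponential size. Finally, we settle the open question: testing whether a tuple is an optimal first question is PSPACE-complete, and approximating OPT within any constant factor is PSPACE-hard. A deterministic polynomial-time strategy within a constant factor of OPT exists if and only if P = PSPACE.

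## 1. INTRODUCTION

A person who cannot write a join condition can often still tell whether two rows belong together. Bonifati, Ciucanu, and Staworko [4] built an inference process on this observation. The system shows tuples of a Cartesian product, the user labels them, and the process ends when her labels determine the join result. Their main result [4, Theorem 3.5] is a polynomial-time test for whether a tuple is *informative*, i.e., whether its label is still undetermined.

Informative tuples are not all equally useful. Suppose that a clerk matches the customers of Figure 1 with a single depot, located at (Italy, Tuscany, Pisa).

| | *Country* | *Region* | *City* |
|---|---|---|---|
| (1) | Spain | Catalonia | Girona |
| (2) | Italy | Lazio | Rome |
| (3) | Italy | Tuscany | Siena |

Figure 1: An instance of *Customer*.

She may require nothing, the same country, the same region, or the same city. All three customers yield informative tuples. If we begin with (2), two questions always suffice, whereas beginning with (1) or (3) may take three. An optimal choice can be computed by minimax in polynomial space. The exact complexity of this task is left open in [4, Section 4.1], where efficient strategies are proposed and compared experimentally.

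Let $N$ be the number of candidate tuples, $a$ the total number of attributes, and OPT the minimax number of interactions. Our *main contributions* are the following:

- We strengthen the informativeness test to a strategy with a guarantee. In randomized polynomial time, it selects informative tuples so that the expected number of interactions is
$$O\Big((\mathrm{OPT}+a\log a)\,\frac{\log N}{\log\log N}\Big)$$
for every goal (Theorem 3.2).
- We show that no randomized polynomial-time strategy can lower the factor to $o(\log N/\log\log N)$, unless SAT has circuits of subexponential size (Theorem 4.1). Under this assumption, the best ratio on instances with $a\log a\le\mathrm{OPT}$ is therefore $\Theta(\log N/\log\log N)$.
- We prove that recognizing an optimal first question is PSPACE-complete, and that OPT is PSPACE-hard to approximate within any constant factor. Moreover, a deterministic polynomial-time strategy with constant ratio exists if and only if P = PSPACE (Theorem 5.1).

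The lower bounds use explicitly listed tables over $\{0,1\}$, one of which has a single entry.

Section 2 fixes the notation. Section 3 presents the strategy, and Section 4 the matching lower bound. Section 5 deals with optimal strategies, and Section 6 lists the questions that remain.

### Related work

The setting comes from [4] and is a case of learning with membership queries [1]. The journal version [5] extends it to any number of relations. The closest guarantee that we know is due to Bshouty et al. [6], who learn conjunctions over a set $\mathcal F$ of predicates with $|\mathcal F|\cdot\mathrm{OPT}$ queries. Their analysis depends on the height of a lattice, and for joins it gives $a\cdot\mathrm{OPT}$. We reuse their lower bound on OPT and their idea of querying all immediate neighbors in the lattice. Our strategy keeps the bound $a\cdot\mathrm{OPT}$, and obtains the sublogarithmic factor through a sampling step in the spirit of Clarkson [8].

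General halving methods [10] work with the list of all hypotheses, which here can be exponentially long. The classical hardness results for decision trees [11, 14] let the reduction choose which hypotheses are allowed. We do not have this freedom: *every* predicate is a possible goal, with no promise on its size or form. The main difficulty in our reductions is to keep the unintended goals cheap to identify.

PSPACE-hardness is known for the decision tree depth of a function given by a circuit [15], and for resolution depth up to an additive constant [7]. The adversary of Section 5, who fills a pointer structure only where it is inspected, follows an idea familiar from proof complexity, as in Atserias and Müller [3]. Section 4 borrows the encoding of verifier views from Feige et al. [9], the hybrid argument from Yao [18], the use of minimax and majority from Impagliazzo [12], and a self-reduction from Selman [16].

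## 2. PRELIMINARIES

### 2.1 Interactive scenario

An *instance* consists of two relations $R$ and $P$, with $a$ attributes in total. Let $\Omega=attrs(R)\times attrs(P)$ and $D=R\times P$. For $t\in D$, let $T(t)\subseteq\Omega$ be the set of attribute pairs on which $t$ has equal values. A *join predicate* $\theta\subseteq\Omega$ selects $t$ iff $\theta\subseteq T(t)$. The user labels $t$ *positive* if her *goal* predicate selects it, and *negative* otherwise. Tuples with equal $T(t)$ always receive equal labels, so we keep one of each and denote their number by $N$. Logarithms are in base 2.

A *sample* $S$ consists of the positive tuples $S_+$ and the negative tuples $S_-$ labeled so far. Put $T(S_+)=\bigcap_{t\in S_+}T(t)$, with $T(\varnothing)=\Omega$. A tuple is *informative* if two predicates consistent with $S$ disagree on it.

**Fact 2.1** ([4, Lemmas 3.3 and 3.4]) *For a consistent sample $S$, the label of $t$ is forced to be positive iff $T(S_+)\subseteq T(t)$. It is forced to be negative iff $T(S_+)\cap T(t)\subseteq T(t')$ for some $t'\in S_-$.*

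A *strategy* asks for labels until no tuple is informative. We denote by OPT the minimum, over deterministic strategies, of the maximum number of questions over all goals. A question whose answer is forced can always be skipped. A *randomized* strategy may draw uniform random integers, and its expected cost is taken for each fixed goal. Running times are measured in the size of the instance.

### 2.2 From terms to tuples

A family $\mathcal A$ of subsets of a set $X$ defines an instance as follows. The relation $R$ has attribute set $X$ and, for each $A\in\mathcal A$, a row with 0 on $A$ and 1 elsewhere. The relation $P$ has one attribute and the single row $(1)$. Predicates are then subsets $\theta\subseteq X$, and the tuple of $A$ is positive iff $\theta\cap A=\varnothing$.

Our reductions are easier to describe in another language. A *term system* $F$ is a set of conjunctions of literals, called *tests*, over Boolean variables $Z$. We omit contradictory conjunctions, which are always negative. The goal is an arbitrary *partial* assignment $g$, and a test is positive iff $g$ sets all of its literals to true. Let $\mathrm{opt}(F)$ be the minimax number of questions needed to determine the labels of all tests.

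We define the instance $I(F)$ by a family of subsets of $X=Z\times\{0,1\}$. It contains:

- for each test $A$, the set $\{(z,1-b)\mid A\text{ requires }z=b\}$;
- the *guards* $\{(z,0),(z,1),x\}$, for all $z\in Z$ and $x\in X$.

Thus $a=2|Z|+1$ and $|F|\le N\le |F|+2|Z|^2$.

**Lemma 2.2** *For every partial assignment $g$, some predicate labels the tests as $g$ does and makes all guards negative. Moreover,*
$$\mathrm{opt}(F)\le \mathrm{OPT}(I(F))\le \mathrm{opt}(F)+3|Z|.$$

*Proof.* The predicate $\theta_g=X\setminus\{(z,1-b)\mid g(z)=b\}$ proves the first claim, and hence the left inequality. For the right one, ask the $|Z|$ guards $\{(z,0),(z,1)\}$. If one is positive, the at most $2|Z|$ guards extending it reveal the goal. Otherwise, the goal equals some $\theta_g$, and we follow an optimal strategy for $F$. □

## 3. A NEAR-OPTIMAL STRATEGY

Fix a consistent sample $S$, and let $U$ be the set of informative tuples. The *trace* of a tuple $t$ is $\tau(t)=T(t)\cap T(S_+)$. For each $\subseteq$-maximal trace among the tuples of $U$, choose one tuple of $U$ with this trace and call it a *leader*. Assign to each $t\in U$ a leader whose trace contains $\tau(t)$. By Fact 2.1, once that leader is known to be negative, so is $t$.

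The next lemma restates the lower bound of [6] for joins.

**Lemma 3.1** *There are at most* OPT *leaders.*

*Proof.* Let $\theta=T(S_+)$ and let $t$ be a leader. The goals $\theta$ and $\tau(t)$ disagree exactly on the tuples $t'$ with $\tau(t)\subseteq\tau(t')\subsetneq\theta$, and $t$ is one of them. Since $t$ is informative, Fact 2.1 shows that every such $t'$ is informative. By maximality, $\tau(t')=\tau(t)$. Hence, on the goal $\theta$, every strategy must ask a tuple with trace $\tau(t)$. Distinct leaders have distinct traces. □

Asking all leaders therefore costs at most OPT. It makes much progress, unless many tuples have a positive leader. In that case, a few random probes find a positive leader at a low price. Algorithm 1 combines the two steps. It skips every tuple whose label is already forced.

**Algorithm 1** Probe and sweep, with an integer parameter $2\le f\le N$.

```
1: while some tuple is informative do                 (one round)
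2:     compute U and the leaders, and fix them for this round
3:     repeat ⌈f ln a⌉ times                          (probe)
4:         draw t uniformly from U and ask the leader of t
5:         if the answer is positive then start the next round
6:     ask all remaining leaders                      (sweep)
```

**Theorem 3.2** *Algorithm 1 runs in polynomial time and presents only informative tuples. For every instance and goal, it asks at most $a\cdot\mathrm{OPT}$ questions, and in expectation at most*
$$(\log_f N+2)\,\mathrm{OPT}+a\lceil f\ln a\rceil .$$
*For $N\ge16$ and $f=\lceil\sqrt{\log N}\rceil$, this is $O((\mathrm{OPT}+a\log a)\log N/\log\log N)$.*

*Proof.* Each round takes polynomial time by Fact 2.1. It asks only leaders, so it costs at most OPT questions.

First, we bound the number of rounds. Call two attributes equivalent if they have equal values in every tuple of $S_+$. This equivalence determines $T(S_+)$. A positive answer on an informative tuple strictly shrinks $T(S_+)$, and thus strictly refines the equivalence. This happens at most $a-1$ times. A round with no positive answer shows that all leaders are negative, so it is the last one. Hence there are at most $a$ rounds, which gives the bound $a\cdot\mathrm{OPT}$.

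The rounds without a sweep cost at most $a\lceil f\ln a\rceil$ in total. Call a round *rich* if more than $|U|/f$ tuples of $U$ have a leader selected by the goal. Conditioned on the past, a rich round reaches its sweep with probability at most $(1-1/f)^{f\ln a}\le 1/a$. The expected number of sweeps in rich rounds is therefore at most 1.

A sweep in any other round leaves at most $|U|/f$ informative tuples. Since $U$ never grows, there are at most $\log_f N+1$ such sweeps. Adding the three contributions proves the bound. □

## 4. A MATCHING LOWER BOUND

In this section, we show that the factor of Theorem 3.2 cannot be improved.

**Theorem 4.1** *Assume that, for some $\delta>0$, satisfiability of formulas of length $\nu$ has no circuits of size $O(2^{\nu^\delta})$. Then no randomized polynomial-time strategy asks in expectation*
$$o(\log N/\log\log N)\cdot(\mathrm{OPT}+a\log a)$$
*questions for every instance and goal. This holds even when restricted to instances with $a\log a\le\mathrm{OPT}$.*

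We build a wide tree in which only the nodes of one hidden path can be expensive. An optimal strategy knows this path and pays the full width at most once. An efficient strategy cannot predict the path, and pays at many levels.

### 4.1 Construction

We use the PCP theorem [2], with its error reduced by walks on expanders [13].

**Fact 4.2** *Formulas of length at most $\nu^4$ have a nonadaptive verifier that runs in time $\nu^{O(1)}$, tosses $r=O(\log\nu)$ coins, and reads at most $r$ bits of a proof of length $2^r$. A satisfiable formula has a proof that is always accepted. For an unsatisfiable formula, every proof is accepted with probability at most $1/\nu$.*

We may assume $\delta\le1$ and $r\ge\log\nu$. For large $\nu$, put
$$K=\lceil\nu^{\delta/2}\rceil,\qquad \mu=r+3\lceil\log\nu\rceil,\qquad L=2^\mu.$$
A *pair* consists of formulas $\varphi_0,\varphi_1$ of length at most $\nu$, exactly one of which is satisfiable. The index of that formula is the *answer* of the pair.

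The construction takes $\mu$ pairs for each level $k=1,\dots,K$. Let $w_k\in\{0,1\}^\mu$ list the answers at level $k$, and let $w=(w_1,\dots,w_K)$. We write $w_{<k}$ and $w_{\le k}$ for its prefixes.

A *node* is a sequence $u=(u_1,\dots,u_k)$ of $\mu$-bit strings, with $0\le k\le K$. Its bits select one formula from each pair of the first $k$ levels. Let $\Phi_u$ be the conjunction of these formulas over disjoint variables. It has length at most $\nu^4$, and it is satisfiable iff $u$ is a prefix of $w$.

For each level $k$, the term system $F$ has a *proof block* $\Pi_k$ of $2^r$ variables and a *choice block* $C_k$ of $\mu$ variables. A *route* to $u=(u_1,\dots,u_k)$ is a term that does exactly the following for each $i\le k$:

- it sets $C_i$ to $u_i$;
- it gives accepting values to the bits of $\Pi_i$ that the verifier reads on the formula $\Phi_{(u_1,\dots,u_{i-1})}$, when its coins are the first $r$ bits of $u_i$.

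The tests with *address* $u$ are the nonempty routes to $u$ and, if $k<K$, all conjunctions of a route to $u$ with one literal of $\Pi_{k+1}$.

The instance $I(F)$ can be built from the pairs in time $\nu^{O(K)}$, without knowing $w$. Since $N\le\nu^{O(K)}$ and $\log K\ge(\delta/2)\log\nu$, we have
$$\log N/\log\log N=O(K).\tag{1}$$

**Lemma 4.3** *For large $\nu$, we have $a\log a\le L\le\mathrm{OPT}(I(F))\le 3L$.*

*Proof.* The first inequality follows from $|Z|=K(2^r+\mu)=O(L/\nu^2)$ and $\log L=O(\log\nu)$.

For the second, let the goal put an always accepted proof in $\Pi_1$ and leave all other variables unset. Additionally setting $C_1$ to $x$ changes the label of exactly one test, a route to $(x)$. All these $L$ tests must be asked.

For the third, we descend from the root. At a node $u$ of depth $k<K$, we know a positive route to $u$, and we know the goal on all blocks of levels at most $k$. We learn the goal on $\Pi_{k+1}$ with $2^{r+1}$ questions. Call $x$ *enabled* if the goal sets the proof bits read on the coins of $x$ to accepting values. For each enabled $x$, ask the corresponding extension of our route to the node $ux$, until one is positive. If $u$ is a prefix of $w$ and $w_{k+1}$ is enabled, try it first.

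If no extension is positive, all deeper tests are negative, and we stop. Otherwise, we have learned $C_{k+1}$, the tests under the other children are negative, and we move to $ux$. At depth $K$, all labels are known.

A step along $w$ takes one route question. At most once, we stop on $w$ or leave it, at a cost of at most $L$. At a node outside $w$, soundness allows at most $L/\nu$ enabled values. Thus
$$\mathrm{opt}(F)\le K(2^{r+1}+1)+L+KL/\nu,$$
and Lemma 2.2 gives the claim. □

### 4.2 From strategies to circuits

*Proof of Theorem 4.1.* Suppose that such a strategy $\Upsilon$ exists. As $N\ge L$ tends to infinity, (1) and Lemma 4.3 show that, for all large $\nu$, it asks at most $KL/8$ questions in expectation on every instance above and every goal.

*Step 1: a list containing $w_k$.* Let $g$ be the total assignment that sets each $C_k$ to $w_k$, and each $\Pi_k$ to the lexicographically first proof of $\Phi_{w_{<k}}$ that is always accepted. Let $g_k$ be its restriction to $\Pi_1,C_1,\dots,C_{k-1},\Pi_k$. Note that $g_k$ depends only on the pairs of levels below $k$.

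The goals $g$ and $g_k$ disagree only on tests whose address begins with $w_{\le k}$, and they do disagree on one such test. Hence the run of $\Upsilon$ on $g$ asks a test with such an address. Up to and including the first of these questions, it coincides with the run on $g_k$ that uses the same random choices.

In the run on $g$, let $c_k$ count the questions whose address begins with $w_{<k}x$ for some $x\ne w_k$. No question is counted for two values of $k$. In the run on $g_k$, take the first $L/2$ questions whose address begins with $w_{<k}x$ for some $x$, or all of them if there are fewer. Let $Y_k$ be the set of these values $x$. Then $|Y_k|\le L/2$, and $c_k<L/2$ implies $w_k\in Y_k$.

*Step 2: predicting one answer.* Take any distribution $\mathcal D$ on pairs, and draw all $K\mu$ pairs independently from it. Some level $k$ has $\mathbb E[c_k]\le L/8$, so Markov's inequality gives $\Pr[w_k\in Y_k]\ge 3/4$. Fix the pairs of the other levels and the random choices of $\Upsilon$ so that this inequality is preserved. This also fixes $g_k$. We obtain a circuit of size $\nu^{O(K)}$ that computes $Y_k$ from the $\mu$ pairs of level $k$.

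Let $H_j$ be the probability that $Y_k$ contains the string made of the first $j$ bits of $w_k$, followed by independent uniform bits. Then $H_0\le1/2$ and $H_\mu\ge3/4$, so $H_j-H_{j-1}\ge1/(4\mu)$ for some $j$.

Given a pair drawn from $\mathcal D$, place it in position $j$, and draw the other pairs together with their answers. Form a string from the first $j-1$ answers, a uniform bit $\beta$, and further uniform bits. Output $\beta$ if this string is in $Y_k$, and $1-\beta$ otherwise. The output is the answer of the given pair with probability $1/2+H_j-H_{j-1}$. By fixing all auxiliary choices, we get a circuit of size $\nu^{O(K)}$ with success probability at least $1/2+1/(4\mu)$ under $\mathcal D$.

*Step 3: deciding satisfiability.* The size bound does not depend on $\mathcal D$. By the minimax theorem, some distribution on such circuits has this success probability on every pair. There are $2^{O(\nu)}$ pairs. By Hoeffding's inequality and a union bound, the majority of some $O(\nu\mu^2)$ circuits is correct on all of them.

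Given a formula, substitute 0 and 1 for its first variable, apply the majority circuit to the two results, and continue with the one that it chooses. This preserves satisfiability, because the choice matters only when exactly one result is satisfiable. In the end, we evaluate a formula without variables. Thus SAT has circuits of size $\nu^{O(K)}=O(2^{\nu^\delta})$, a contradiction. □

## 5. INTRACTABILITY OF OPTIMAL STRATEGIES

We now turn to the open question of [4]. A tuple is an *optimal first question* if some strategy begins with it and never asks more than OPT questions.

**Theorem 5.1**

1. *Deciding whether* OPT *is at most a given number is PSPACE-complete. For every constant $c\ge1$, approximating* OPT *within a factor $c$ is PSPACE-hard.*
2. *Deciding whether a given informative tuple is an optimal first question is PSPACE-complete.*
3. *For every constant $c\ge1$, a deterministic polynomial-time strategy that always asks at most $c\cdot\mathrm{OPT}$ questions exists iff* P = PSPACE.

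We reduce from the truth of formulas
$$\Psi=\forall x_1\exists y_1\cdots\forall x_p\exists y_p\,(E_1\vee\dots\vee E_d),$$
where $p,d\ge1$ and each $E_i$ is a conjunction of literals. This problem is PSPACE-complete by [17] and closure under complement. Fix a constant integer $K\ge1$. Put $h=(d+1)p+2$, and let $q$ be the least power of two with $q\ge\max(32,K(h+1))$.

### 5.1 Records and conflicts

We first store plays of the quantifier game in $q$ *cells*, the first $q/2$ of which are *roots*. A *record* names a parent cell, a *state*, and four child cells, one for each *slot* $(b,b')\in\{0,1\}^2$. The states are:

- $start$;
- $play(j,x,y)$, with $1\le j\le p$ and bits $x,y$;
- $check(i,\alpha,\gamma)$, with $1\le i\le d$ and cells $\alpha,\gamma$. We call $\gamma$ the *cursor*.

A play state stores one round of the game. The check states walk back along a play, looking for a false literal in each $E_i$. Formally, for a cell $v$ and a bit $b$, the set $next(v,b)$ depends on the state of $v$ as follows.

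- For $play(j,\cdot,\cdot)$ with $j<p$, or for $start$ with $j=0$, it is $\{play(j+1,b,0),\,play(j+1,b,1)\}$.
- For $play(p,\cdot,\cdot)$, it is $\{check(1,v,v)\}$.
- For $check(i,\alpha,\gamma)$, suppose that $\gamma$ has state $play(j,x,y)$ and that the values $x_j=x$, $y_j=y$ falsify a literal of $E_i$. Then the set is $\{check(i+1,\alpha,\alpha)\}$ if $i<d$, and empty if $i=d$. In every other case, it is $\{check(i,\alpha,parent(\gamma))\}$.

An assignment of records to some of the cells is *sound* if:

- **(S1)** every assigned root has state $start$;
- **(S2)** the children named in all slots of all assigned cells are pairwise distinct non-roots;
- **(S3)** whenever a cell $v$, its child in slot $(b,b')$, and its cursor (if any) are assigned, that child has parent $v$ and a state in $next(v,b)$.

A *conflict* is an unsound assignment to at most three cells. An assignment is unsound iff it contains a conflict.

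A goal may leave a cell without a record, and we then call the cell *void*. Each bit $b$ has two slots so that void cells do little harm.

**Lemma 5.2** *Let $\Psi$ be false. There is a procedure that, when $e$ cells are void and the others hold arbitrary records, inspects at most $h+2e$ cells, and either finds a conflict or inspects all cells.*

*Proof.* The procedure stops as soon as the records seen are unsound. To *visit* a cell, inspect it, and return if it is void. Otherwise, choose a bit $b$, visit the children in slots $(b,0)$ and $(b,1)$, and return. During the first $p$ steps below a root, $b$ is given by a winning strategy of the universal player, applied to the play on the current path. Afterwards, $b=0$. We visit the roots in turn. If all these visits return, we inspect the remaining cells.

By (S2), no cell is visited twice. The visits that have returned form a forest of full binary trees whose leaves are void, so there are at most $2e$ of them.

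The pending visits form a path $v_0,v_1,\dots$ from a root. As long as its records are sound, $v_1,\dots,v_p$ store a play that falsifies every $E_i$. For each $i$, the cursor starts at $v_p$ and finds a false literal within $p$ states. After this happens for $i=d$, no next state is allowed. So the path has at most $1+p+dp$ sound records, and at most $h$ visits are pending.

Finally, if the visits of all roots return, then $e\ge q/2$, and inspecting all $q$ cells respects the bound. □

**Lemma 5.3** *Let $\sigma$ be a strategy of the existential player. There is an online rule that assigns records to any $q/16$ distinct cells, requested one at a time, and keeps the assignment sound. The rule can fail only by finding a play that follows $\sigma$ and falsifies every $E_i$. It runs in polynomial time if $\sigma$ does.*

*Proof.* Maintain a forest of *used* cells, each with a fixed parent and state. If the requested cell $v$ is unused, make it the top of a new tree, with state $start$ and itself as parent. In either case, complete the record of $v$ by choosing four unused non-roots as its children. Give the child in slot $(b,b')$ the parent $v$ and a state in $next(v,b)$. When there are two such states, follow $\sigma$ on the path leading to $v$.

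A cursor is always a proper ancestor, so its record is already fixed and $next(v,b)$ is well defined. This set is empty only if the play on the path falsifies all of $E_1,\dots,E_d$. Each request uses at most five non-roots, and $5q/16\le q/2$, so we never run out. Conditions (S1)–(S3) hold by construction. □

### 5.2 Amplifying the gap

Next, we hide each record behind a key that is expensive to find, and attach a smaller copy of the whole system to each cell. A void cell prolongs the search for a conflict, but it also spares us the attached copy. We choose the sizes so that these effects cancel.

Encode records by $8\log q$ bits, letting unused strings denote one fixed record. For $k\ge0$, put $M_k=q^{k+2}$ and $\ell_k=(k+10)\log q$. Note that $4\ell_kq\le M_k$ for $k\ge1$.

The system $F_0$ has no variables and no tests. In $F_k$, each cell $v$ has a block of $\ell_k$ variables, holding a *key* of $\log M_k$ bits followed by a record. It also has its own copy of $F_{k-1}$ on fresh variables. Write $[v:z]$ for the term stating that the block of $v$ begins with the string $z$. With $\kappa$ ranging over keys and $\rho$ over record strings, the tests are:

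- **(a)** $[v:\kappa]$;
- **(b)** $[v:\kappa]\wedge\lambda$, for a literal $\lambda$ of the block of $v$;
- **(c)** $\bigwedge_i[v_i:\kappa_i\rho_i]\wedge\lambda$, where $(v_i\mapsto\rho_i)_i$ is a conflict and $\lambda$ is a literal of any of the $q$ blocks;
- **(d)** $[v:\kappa\rho]\wedge A$, for a test $A$ of the copy attached to $v$.

We fix one such description for each test, and say that the test *names* the pairs $(v,\kappa)$ displayed in it. By induction, $F_k$ has at most $kM_k/4$ variables and can be built in time $q^{O(k^2)}$.

**Lemma 5.4** *If $\Psi$ is false, then $\mathrm{opt}(F_k)\le(2q+k(h+1))M_k$.*

*Proof.* We use induction on $k$, the case $k=0$ being trivial. Regard a cell as void if the goal leaves a variable of its block unset, and let $e$ be the number of void cells.

To inspect $v$, ask its $M_k$ tests (a). If all are negative, then $v$ is void, and every test naming it is negative. Otherwise, at most $2\ell_k$ tests (b) reveal the goal on its block.

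Run the procedure of Lemma 5.2. If it finds a conflict, at most $2\ell_kq$ tests (c) reveal the goal on all $q$ blocks. If it inspects all cells and there is no conflict, all tests (c) are negative. In both cases, we now know the labels of the tests (a)–(c), the void cells, and the strings held by the other cells.

A test (d) is negative unless $v$ holds exactly $\kappa\rho$. It remains to run an optimal strategy on the copies of the $q-e$ cells that are not void. As $M_k=qM_{k-1}$, the total cost is at most
$$(h+2e)M_k+4\ell_kq+(q-e)\,\mathrm{opt}(F_{k-1})$$
$$\le(h+1+2e)M_k+2(q-e)M_k+(k-1)(h+1)M_k,$$
which is the stated bound. □

**Lemma 5.5** *For each existential strategy $\sigma$, there is an adversary for $F_k$ that can fail only as in Lemma 5.3. As long as it does not fail, its answers are consistent with a total assignment, and they do not determine all labels before $kqM_k/32$ questions have been asked. For constant $k$, it runs in polynomial time if $\sigma$ does.*

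*Proof.* Again we use induction, with a trivial base case. We run one adversary for each attached copy. Initially, all cells are *closed*. To *open* a cell is to fix its string $\kappa\rho$. Questions are handled as follows.

*Case 1.* The test names a pair $(v,\kappa)$ with $v$ closed. Choose one such pair, answer negative, strike out $\kappa$ for $v$, and charge the question to $v$. When $v$ has been charged $M_k-1$ times, open it with a key that is not struck out and with the record given by Lemma 5.3. Once $q/16$ cells have been opened in this way, open all the others with keys that are not struck out and arbitrary records.

*Case 2.* All named cells are open. The label of a test (a) or (b) is then fixed, and we report it. A test (c) is negative while some cell is closed, because the open records are sound. Once all cells are open, its label is fixed too. For a test (d), answer negative if $v$ does not hold $\kappa\rho$, and otherwise forward $A$ to the adversary of the copy.

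At any time, consider a total assignment that respects the open cells, gives each closed cell a key that is not struck out, and agrees on each copy with the answers of its adversary. Such assignments exist, and each of them agrees with all answers given so far.

Suppose that the answers determine all labels. A closed cell would have two keys left, so one of its tests (a) would be undetermined. Hence all cells are open, and at least $(q/16)(M_k-1)\ge qM_k/32$ questions were charged.

Moreover, the forwarded questions must determine all labels in each copy, since otherwise a test (d) would be undetermined. By induction, at least
$$q\cdot(k-1)qM_{k-1}/32=(k-1)qM_k/32$$
questions were forwarded. No question is both charged and forwarded, so the two counts add up. □

### 5.3 Proof of Theorem 5.1

As observed in [4], minimax runs in polynomial space: a play has at most $N$ questions, and Fact 2.1 identifies the informative tuples. This gives membership in PSPACE in parts 1 and 2, and the "if" direction of part 3.

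Let $I=I(F_K)$ and $B=qM_K$. Both can be computed in polynomial time. Apply Lemmas 2.2, 5.4, and 5.5, taking a winning $\sigma$ when $\Psi$ is true. Since $K(h+1)\le q$, we obtain
$$\Psi\text{ false}\ \Rightarrow\ \mathrm{OPT}(I)\le4B,\qquad \Psi\text{ true}\ \Rightarrow\ \mathrm{OPT}(I)\ge KB/32.\tag{2}$$
As $K$ is an arbitrary constant, part 1 follows.

*Part 2.* Take $K=256$ and $z=8B$, and write $\omega=\mathrm{OPT}(I)$. By (2), $\omega\le z-3$ if $\Psi$ is false, and $\omega\ge z$ if it is true. View $I$ as a family of subsets of $X$. Add new elements $g_1,g_2,g_3,j_1,\dots,j_z$ and the sets
$$G_i=\{g_1,g_2,g_3\}\setminus\{g_i\}\ \ (i\le3),\qquad W=X\cup\{g_1,g_2,g_3\},\qquad W\cup\{j_i\}\ \ (i\le z).$$
The tuple of $W$ is informative. We show that it is an optimal first question iff $\Psi$ is false.

Suppose that $\omega\le z-3$. Starting with $W$ costs at most $1+\max(z,\omega+3)=z+1$. On the goal $\{j_1,\dots,j_z\}$, every strategy must ask all sets $W\cup\{j_i\}$, and these answers alone leave $W$ undetermined. So $z+1$ is optimal.

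Suppose that $\omega\ge z$. On goals containing $g_1,g_2,g_3$, all new sets are negative. Each $G_i$ must be asked, since removing $G_i$ from the goal changes only its label. The old sets require $\omega$ further questions in the worst case. Hence starting with $W$ costs at least $\omega+4$.

We can do better by starting with $G_1$ and $G_2$. If both are positive, so is $G_3$. We then ask $W$ and finish with at most $\max(z,\omega)=\omega$ more questions. Otherwise, $W$ and its supersets are negative, and we ask $G_3$ and solve $I$. This costs at most $\omega+3$, so $W$ is not optimal.

*Part 3, "only if".* Let $\Upsilon$ be such a strategy, and take $K>128c$. By (2), $\Psi$ is true iff $\Upsilon$ asks at least $KB/32$ questions on some goal in $I$. We can guess the goal and simulate $\Upsilon$, so PSPACE = NP.

Now restrict to formulas $\Psi$ in which no $y_j$ occurs in any $E_i$. Their truth is the coNP-complete DNF tautology problem. Run $\Upsilon$ on $I$ against the adversary of Lemma 5.5, where $\sigma$ always plays 0 and all guards are labeled negative. This takes polynomial time.

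If the adversary fails, it has found a falsifying assignment, so $\Psi$ is false. Otherwise, the run is consistent with a goal and has at least $KB/32$ questions, so $\Psi$ is true. Hence P = coNP, and therefore P = NP = PSPACE. □

When $P$ has one row, equijoins and semijoins select the same rows of $R$. The lower bounds of Theorems 4.1 and 5.1 thus hold for semijoins too. They apply to instances where consistency is easy to check, so this obstacle is separate from the NP-completeness of semijoin consistency [4, Theorem 6.1].

## 6. CONCLUSIONS AND FUTURE WORK

We have shown that recognizing an optimal first question is PSPACE-complete, although recognizing an informative one is easy. We have also given a randomized polynomial-time strategy whose expected cost is within a factor $O(\log N/\log\log N)$ of $\mathrm{OPT}+a\log a$. This factor is tight unless SAT has circuits of subexponential size.

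Our bounds do not determine the best ratio when OPT is much smaller than $a\log a$. We also do not know whether a deterministic polynomial-time strategy can match Theorem 3.2. Finally, an experimental comparison of Algorithm 1 with the lookahead strategies of [4] remains to be done.
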